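# Deterministic Online Weakly DR-Submodular Optimization: A Threshold at $1-\mathrm e^{-\rho^2}$ and Tight Query–Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider online maximization under a stochastic linear budget, where each utility is the sum of a monotone $\rho$-weakly diminishing-returns (DR) submodular function and a monotone concave function. The deterministic algorithm of Feng, Yang, Zhang, and Zhang reaches the ratio $1-\mathrm e^{-\rho}$ with $K$ gradient queries per round. For $L$-smooth utilities and horizon $T$, its regret bound contains a term of order $LT/K$. For each fixed $\rho\in(0,1)$, we prove that no deterministic algorithm with $K$ gradient queries per round avoids this term in the worst case over dimensions, at any ratio above $1-\mathrm e^{-\rho^2}$. Below this threshold, constantly many gradients per round give $O(\sqrt T)$ regret without smoothness. Between the two ratios, for fixed diameter, gradient, and smoothness bounds, the deterministic minimax regret with $J$ stages of $K$ value-and-gradient queries is $\Theta(\sqrt T+T(K+1)^{-J})$. With one stage, if no cost vector has probability above $1/M$ for an integer $M\le\sqrt T$ and utilities may depend on past costs, it is $\Theta(\sqrt T+T/(MK))$. Thus noise in the costs can replace queries.

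**Key words:** online maximization; weakly DR-submodular; regret lower bound; deterministic algorithm; query complexity

## 1 Introduction

An online learner acts before it knows its objective. In round $t\in[T]$ it selects $x_t$ from a convex set $\mathcal X$, and only afterwards can it examine the utility $U_t$. Its performance is measured by the $r$-regret

$$r\max_{y}\sum_{t=1}^TU_t(y)-\sum_{t=1}^TU_t(x_t),$$

where $y$ ranges over the feasible fixed actions. For concave utilities, one gradient per round gives regret $O(\sqrt T)$ with $r=1$. Neither smoothness nor randomization is needed [2].

For monotone $\rho$-weakly DR-submodular utilities, gradient ascent attains $r=\rho^2/(1+\rho^2)$ [3, 4]. When $0\in\mathcal X$, two approaches raise the ratio to $1-\mathrm e^{-\rho}$. Frank–Wolfe methods [1, 4] are deterministic, but use smoothness and many gradients per round. Boosted gradient ascent [5] uses one gradient at a random point. A related auxiliary function appears in Ref. [6]. The ratio $1-\mathrm e^{-\rho}$ cannot be improved with polynomially many queries, as shown by Harshaw et al. [7] for set functions and by Pedramfar and Aggarwal [8] for continuous functions. These hardness results concern larger ratios, and do not determine the cost of reaching $1-\mathrm e^{-\rho}$ itself.

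Stochastic long-term budgets were studied for DR-submodular utilities in Refs. [9, 10]. Feng et al. [1] allow weak DR-submodularity and an added concave term. Their algorithm queries $K$ gradients per round, and their Lemma 1 contains the regret term $LD^2T/(2K)$, where $D$ is the diameter of $\mathcal X$. Taking $K=\sqrt T$, they obtain regret $O(T^{3/4})$.

We ask whether another deterministic algorithm can reduce this term. Fix $0<\rho<1$ and $1-\mathrm e^{-\rho^2}<r\le1-\mathrm e^{-\rho}$. Suppose that gradients have norm at most $C$, and that each utility is accessed through $J$ stages of $K$ value-and-gradient queries. Suppose also that no cost vector has probability above $1/M$, and that utilities may depend on earlier costs. We prove that the deterministic minimax $r$-regret, over all dimensions, is

$$\Theta\left(CD\sqrt T+T\min\left\{CD,\frac{LD^2}{(MK+1)^J}\right\}\right)\tag{1}$$

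if $M=1$, and also if $J=1$ and $M\le\sqrt T$. The constants depend only on $\rho$ and $r$. The case $M=1$ allows every bounded cost distribution, and its lower bound uses utilities fixed in advance.

In particular, the term $LD^2T/K$ has the optimal order whenever it is below the trivial bound $CDT$. Without a smoothness bound, no dimension-independent number of queries lets a deterministic algorithm exceed the ratio $1-\mathrm e^{-\rho^2}$, and every smaller ratio is attainable. Determinism therefore costs a constant factor in the ratio for every $\rho<1$. This gap closes at $\rho=1$.

The closest earlier result in spirit is due to Chewi, Bubeck, and Salim [11]. They separate deterministic gradient queries, randomized queries, and bisection with function values for finding stationary points in one dimension. Like them, we use a resisting oracle [12] and bisection. We also use a hidden optimum, as in symmetry-gap arguments [7, 8, 13], and the lamination idea of changing a gradient on thin layers [14]. The new step is to combine these within the weakly DR-submodular class, so that the factor $\rho$ is lost twice. At each query, the marginal gains of useful coordinates look too small by this factor, and those of the other coordinates look too large by its inverse.

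## 2 Preliminary

We write $[T]=\{1,\dots,T\}$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\mathcal P_S$ for the projection onto a closed convex set $S$. The order $\preceq$ and the maximum $\vee$ are coordinatewise.

A continuously differentiable function $f$ on a box is *monotone* if $\nabla f\succeq0$. Such a function is *$\rho$-weakly DR-submodular* if $\nabla f(x)\succeq\rho\nabla f(y)$ whenever $x\preceq y$. By the chain rule, both properties are preserved under composition with a linear map that has nonnegative entries.

We use three standard facts.

**(F1)** If $V\subseteq\mathbb R^n$ is a subspace of dimension at most $d$, there are at most $(n+1)^d$ sets of the form $\{i:v_i>0\}$ with $v\in V$ [15, Chapter 13].

**(F2)** Suppose each of $Z_1,\dots,Z_N$ is a sum of $k$ independent centered variables, each confined to an interval of length one. Then $\mathbb E\max_jZ_j\le\sqrt{(k\ln N)/2}$ [16, Chapter 2].

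**(F3)** Suppose a function of $t$ independent variables changes by at most $b$ when one variable changes. Then it exceeds its mean by more than $u$ with probability at most $\exp(-2u^2/(tb^2))$ [16, Chapter 6].

## 3 Problem Model

In round $t$, the learner plays $x_t\in\mathcal X$, observes a cost vector $c_t$, and queries $U_t$. The horizon $T$ and the budget $B>0$ are known.

**Assumption 1**

(1) The set $\mathcal X$ is compact and convex, contains $0$, has diameter at most $D$, and lies in a box $\mathcal Q\subseteq\mathbb R^n_+$.

(2) Each $U_t=f_t+\theta_t$ is nonnegative on $\mathcal Q$. Both summands are monotone and continuously differentiable there, $f_t$ is $\rho$-weakly DR-submodular, and $\theta_t$ is concave. Moreover, $\|\nabla U_t\|\le C$ and $\nabla U_t$ is $L$-Lipschitz. We allow $L=\infty$, meaning that no Lipschitz bound is imposed.

(3) The costs are i.i.d., nonnegative, and of norm at most $C$, with unknown mean $c$. No single vector has probability above $1/M$, where $M$ is a positive integer. The utility $U_t$ is determined by $c_1,\dots,c_{t-1}$.

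For $M=1$ this is the model of Ref. [1], with the dependence on past costs made explicit and the functions defined on a box. The box is needed because the following inequality, from Step 1 of Lemma 1 there, evaluates $f_t$ at $x\vee y$.

**Observation 1** Let $U=f+\theta$ be as above, let $x,y\in\mathcal X$, and put $\phi(z)=U(zx)$. For $z\in[0,1]$,

$$\langle\nabla U(zx),y-x\rangle\ge\rho U(y)-\rho\phi(z)-\phi'(z).\tag{2}$$

Indeed, for $q=zx$ we have $f(y)-f(q)\le f(q\vee y)-f(q)\le\rho^{-1}\langle\nabla f(q),y\rangle$. Also, $\theta(y)-\theta(q)\le\langle\nabla\theta(q),y-q\rangle\le\rho^{-1}\langle\nabla\theta(q),y\rangle$. Adding these gives Formula (2).

**Definition 1** Let $\tilde{\mathcal X}=\{y\in\mathcal X:T\langle c,y\rangle\le B\}$. The regret and the constraint violation are

$$\mathcal R_T^r=r\max_{y\in\tilde{\mathcal X}}\sum_{t=1}^TU_t(y)-\sum_{t=1}^TU_t(x_t),\qquad\mathcal C_T=\sum_{t=1}^T\langle c,x_t\rangle-B.$$

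The regret is nondecreasing in $r$, and is at most $CDT$ for $r\le1$.

**Definition 2** A *$(K,J)$-algorithm* is a deterministic algorithm that accesses $U_t$ only through $J$ stages of queries, made after it sees $c_t$. In each stage it queries at most $K$ points of $\mathcal Q$, one after another. Each gradient is returned immediately. The function values are returned at the end of the stage. Computation and memory are unrestricted.

Every deterministic method with $K$ adaptive gradient queries per round, including Algorithm 1 of Ref. [1], is a $(K,1)$-algorithm. A deterministic method with $J$ fully adaptive value-and-gradient queries is a $(1,J)$-algorithm.

## 4 Proposed Construction and Algorithm

### 4.1 Hard utilities

Fix $0<\rho<1$ and $1-\mathrm e^{-\rho^2}<r\le1$. Choose $\mu\in(\rho,1)$ with $1-\mathrm e^{-\mu^2}<r$. Then choose $\varepsilon\in(0,1/2)$ so small that, with $\eta=1-\varepsilon$,

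$$\frac{\mu-2\varepsilon}{1+2\varepsilon}\ge\rho,\qquad r\eta^2\ge1-\mathrm e^{-\mu^2}+2\varepsilon.\tag{3}$$

Finally, choose an integer $m\ge2$ such that $\kappa:=\mu^2(m-1)\ge1$ and

$$(1-\eta/m)^{\kappa+1}\ge\mathrm e^{-\mu^2}.\tag{4}$$

This is possible because the left side tends to $\mathrm e^{-\eta\mu^2}$ as $m\to\infty$.

On $[0,1]^2$, define

$$F(a,b)=1-(1-\eta a)(1-\eta b)^\kappa,\qquad G(a,b)=\Gamma\left(\frac{a+(m-1)b}{m}\right),$$

where $\Gamma(s)=\int_0^s\mu m\eta(1-\eta u)^\kappa\,\mathrm du$. Our utilities will have values close to those of $F$, but will display the gradient of $G$ at every query.

Subscripts $a,b$ denote partial derivatives. Both $F_a$ and $F_b$ are positive and nonincreasing in each argument. Direct differentiation gives

$$G_a=\mu F_a,\qquad G_b=F_b/\mu\qquad\text{when }a=b.$$

By uniform continuity, there is $\tau>0$ such that

$$\mu-\varepsilon\le\frac{G_a}{F_a}\le1\le\frac{G_b}{F_b}\le\frac1\mu+\varepsilon\qquad\text{when }|a-b|\le\tau.\tag{5}$$

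Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-\tau,\tau)$ and has $\chi(0)=1$. Thus $\chi'(0)=0$. Choose $\delta\in(0,\varepsilon]$ with

$$\delta\max|\chi'|\le\varepsilon\min_{[0,1]^2}\min\{F_a,F_b\}.\tag{6}$$

Put $H=G-F$, and let $\mathcal I$ be a compact interval of positive length containing its range. All choices so far depend only on $\rho$ and $r$.

Call $\psi:\mathcal I\to[0,\delta]$ *admissible* if it has a Lipschitz derivative with $0\le\psi'\le1$. For such $\psi$, set

$$\Phi^\psi(a,b)=F(a,b)+\chi(a-b)\,\psi(H(a,b)).$$

To pass to dimension $n=mk$, put $\sigma=D/\sqrt n$ and

$$\mathcal Q=[0,\sigma]^n,\qquad\bar x=\frac{\langle\mathbf 1,x\rangle}{n\sigma},\qquad\mathcal X=\{x\in\mathcal Q:\bar x\le1/m\}.$$

For a scale $\lambda>0$ and a vector $w\in[0,1]^n$ with $\langle\mathbf 1,w\rangle=k$, define

$$U^{\psi,w}(x)=\lambda\,\Phi^\psi\left(\frac{\langle w,x\rangle}{k\sigma},\frac{\langle\mathbf 1-w,x\rangle}{(n-k)\sigma}\right).\tag{7}$$

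### 4.2 Matching algorithm

The algorithm applies to every instance of Assumption 1. It is projected gradient ascent [2] on an optimistic estimate of the feasible set, a standard way of handling stochastic budgets [17].

**Algorithm 1** Set $x_1=0$, $\alpha=D/(C\sqrt T)$, and $e_t=C(1+2\sqrt{\ln T})/\sqrt t$. For $t=1,\dots,T$:

1. Play $x_t$, observe $c_t$, and set $\tilde c_t=\frac1t\sum_{i\le t}c_i$.
2. Compute $g_t$ by Rule A, B, or C below, using the same rule in every round.
3. Set $\mathcal X_t=\{x\in\mathcal X:\langle\tilde c_t,x\rangle\le B/T+De_t\}$ and $x_{t+1}=\mathcal P_{\mathcal X_t}(x_t+\alpha g_t)$.

Write $r^*=1-\mathrm e^{-\rho}$ and $\phi(z)=U_t(zx_t)$.

**Rule A (search with values).** Let $\Lambda(z)=\mathrm e^{\rho z}(\phi(z)-\phi(1)/r^*)$. Put $\hat\Lambda(z)=\Lambda(z)$ for $z>0$, and $\hat\Lambda(0)=\Lambda(1)$. In the first stage, cut $[0,1]$ into $K$ equal pieces and query $zx_t$ for each right endpoint $z$. In each later stage, cut the current interval into $K+1$ equal pieces and query the new endpoints. After each stage, keep the leftmost piece $[z^-,z^+]$ with $\hat\Lambda(z^+)\le\hat\Lambda(z^-)$. After $J$ stages, return $g_t=\nabla U_t(z^+x_t)$.

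**Rule B (grid shifted by the cost).** Let $u_t$ be the fraction of $c_1,\dots,c_{t-1}$ that strictly precede $c_t$ lexicographically, with $u_1=0$. Put $\zeta(u)=\rho^{-1}\ln(1+(\mathrm e^\rho-1)u)$, which is the quantile function of the sampling law in Ref. [5]. Return $g_t=h_t(u_t)$, where

$$h_t(u)=\frac1K\sum_{i=1}^K\nabla U_t\left(\zeta\left(\frac{i-1+u}K\right)x_t\right).$$

**Rule C (fixed grid).** Return

$$g_t=\frac\rho K\sum_{i=1}^K\left(1+\frac{\rho^2}K\right)^{i-1-K}\nabla U_t\left(\frac iKx_t\right).$$

Rules B and C use only $K$ gradients. All three rules satisfy $\|g_t\|\le C$.

## 5 Performance Analysis

**Lemma 1** There is a constant $A=A(\rho,r)$ such that, for every admissible $\psi$, the function $\Phi=\Phi^\psi$ has the following properties.

(1) It is monotone and $\rho$-weakly DR-submodular, and $0\le F\le\Phi\le F+\varepsilon$.

(2) $\|\nabla\Phi\|\le A$ and $\operatorname{Lip}(\nabla\Phi)\le A(1+\operatorname{Lip}\psi')$.

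(3) If $\psi'(H(s,s))=1$, then $\nabla\Phi(s,s)=\nabla G(s,s)$.

**Proof** The value bounds follow from $0\le\chi\psi\le\delta\le\varepsilon$. With $\vartheta=\chi(a-b)\psi'(H)\in[0,1]$, we have

$$\nabla\Phi=(1-\vartheta)\nabla F+\vartheta\nabla G+\chi'(a-b)\psi(H)\,(1,-1).\tag{8}$$

Part (3) follows from $\chi(0)=1$ and $\chi'(0)=0$. Part (2) follows because $F,G,\chi$ are fixed smooth functions on compact sets and $|\psi|,|\psi'|\le1$.

Since $\vartheta=0$ when $|a-b|>\tau$, Formulas (5), (6), and (8) give, on the whole square,

$$\mu-2\varepsilon\le\frac{\Phi_a}{F_a}\le1+\varepsilon,\qquad1-\varepsilon\le\frac{\Phi_b}{F_b}\le\frac1\mu+2\varepsilon.$$

Hence $\Phi$ is monotone. For points $u\preceq u'$ of the square, we have $\nabla F(u)\succeq\nabla F(u')$, and so

$$\frac{\Phi_a(u)}{\Phi_a(u')}\ge\frac{\mu-2\varepsilon}{1+\varepsilon},\qquad\frac{\Phi_b(u)}{\Phi_b(u')}\ge\frac{\mu-\mu\varepsilon}{1+2\mu\varepsilon}.$$

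Both bounds are at least $\rho$ by Formula (3). □

The next lemma lets us announce function values before later queries are known.

**Lemma 2** Let $P,J\ge1$ be integers. Suppose that $J$ batches, each of at most $P$ points of $\mathcal I$, are presented in turn. One can announce a value for each point when its batch is presented, so that the following holds however later batches depend on these values. There is an admissible $\psi$ that takes all announced values, has $\psi'=1$ at all presented points, and satisfies

$$\operatorname{Lip}\psi'\le2(P+1)^J/\delta.$$

**Proof** Put $\nu=\delta/(2(P+1)^J)$. Define $\ell_J=0$ and $\ell_{j-1}=(P+1)(\ell_j+\nu)$. Then

$$\ell_0+\nu=\nu\sum_{i=0}^J(P+1)^i\le\delta.$$

Let $S_j$ consist of the endpoints of $\mathcal I$ and the points of the first $j$ batches. Let $\beta_j$ equal $1$ within distance $\ell_j/2$ of $S_j$, equal $0$ beyond distance $\ell_j/2+\nu$, and depend linearly on the distance in between. Thus $\beta_j$ is $(1/\nu)$-Lipschitz. It is the maximum of trapezoids of area $\ell_j+\nu$ centered at the points of $S_j$.

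We construct $(1/\nu)$-Lipschitz functions $\omega_j$ with $\beta_j\le\omega_j\le1$. Start with $\omega_0=\beta_0$, whose integral over $\mathcal I$ is at most $\ell_0+\nu\le\delta$.

Given batch $j$, consider an interval $I$ between consecutive points of $S_{j-1}$. On $I$, the function $\beta_j$ is bounded by the sum of two half-trapezoids and at most $P$ full trapezoids. Also, $\omega_{j-1}=1$ within distance $\ell_{j-1}/2$ of either end of $I$. Therefore

$$\int_I\beta_j\le\min\{|I|,\ell_{j-1}\}\le\int_I\omega_{j-1}\le|I|.$$

Hence there is $\vartheta_I\in[0,1]$ such that $\omega_j:=\vartheta_I+(1-\vartheta_I)\beta_j$ has the same integral over $I$ as $\omega_{j-1}$. Each piece equals $1$ at its endpoints, so the pieces form a $(1/\nu)$-Lipschitz function.

Put $\psi_j(u)=\int_{\min\mathcal I}^u\omega_j$, and announce its values on batch $j$. Since $\psi_j=\psi_{j-1}$ on $S_{j-1}$, earlier announcements remain correct and the total integral stays at most $\delta$. Take $\psi=\psi_J$. □

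We next show that $w$ can look exactly uniform to all queries while remaining close to a hidden vertex.

**Lemma 3** Partition $[n]$ into $k$ groups of size $m$. Let $Y\in\{0,1\}^n$ have one uniformly chosen entry equal to $1$ in each group, independently across groups. Let $V$ be a subspace of dimension at most $d$ that contains $\mathbf 1$, and set

$$W(V)=\{w\in[0,1]^n:\ w-\mathbf 1/m\perp V\}.$$

Then $\mathbb E\min_{w\in W(V)}\|w-Y\|_1\le\sqrt{2kd\ln(n+1)}$.

**Proof** The set $W(V)$ contains $\mathbf 1/m$. By linear programming duality,

$$\min_{w\in W(V)}\|w-Y\|_1=\max_{v\in V}\sum_{i=1}^n\min_{0\le w_i\le1}\left\{|w_i-Y_i|+v_i\left(w_i-\frac1m\right)\right\}.$$

Choose $w_i=Y_i$ if $|v_i|\le1$, $w_i=0$ if $v_i>1$, and $w_i=1$ if $v_i<-1$. In each case the $i$-th term is at most $\hat v_i(Y_i-1/m)$, where $\hat v_i$ is $v_i$ truncated to $[-1,1]$.

Put $Z_S=\sum_{i\in S}(Y_i-1/m)$. The number $\hat v_i+1$ is the length of $\{u\in[-1,1]:v_i>u\}$, and $Z_{[n]}=0$. Hence

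$$\sum_i\hat v_i\left(Y_i-\frac1m\right)=\int_{-1}^1Z_{\{i:v_i>u\}}\,\mathrm du.$$

Since $v-u\mathbf 1\in V$, the right side is at most $2\max_SZ_S$, where $S$ ranges over the sets in (F1). Each $Z_S$ is a sum of $k$ independent centered variables, one per group, each with range of length at most one. The claim follows from (F2). □

**Theorem 1** Let $0<\rho<1$ and $1-\mathrm e^{-\rho^2}<r\le1$. There is $\gamma=\gamma(\rho,r)>0$ such that the following holds for all positive integers $T,K,J,M$, all $C,D>0$, and all $L\in(0,\infty]$. For every $(K,J)$-algorithm, some instance satisfying Assumption 1 gives

$$\mathbb E[\mathcal R_T^r]\ge\gamma T\min\left\{CD,\frac{LD^2}{(MK+1)^J}\right\}.\tag{9}$$

In this instance $\theta_t=0$, no action sequence violates the budget, and the dimension is $O_{\rho,r}(d\ln d)$ with $d=MKJ+2$. If $M=1$, the costs are constant and the utilities are fixed in advance.

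**Proof** We proceed in four steps.

**Step 1: The parameters.** Let $k$ be the least positive integer with $2d\ln(mk+1)\le\varepsilon^2k$. Then $n=mk=O_{\rho,r}(d\ln d)$. Use the sets $\mathcal Q$ and $\mathcal X$ of Section 4.1. Let the costs be uniform on $M$ distinct nonnegative vectors of norm at most $C$, and take $B=CDT$. Then $\tilde{\mathcal X}=\mathcal X$. Put $P=MK$.

Since $\|w\|^2\le k$ and $\|\mathbf 1-w\|^2\le n-k$, the linear map inside Formula (7) has norm at most $\sqrt{2m}/D$. For $\psi$ as in Lemma 2, Lemma 1 therefore gives

$$\|\nabla U^{\psi,w}\|\le\frac{\lambda A\sqrt{2m}}D,\qquad\operatorname{Lip}(\nabla U^{\psi,w})\le\frac{6m\lambda A(P+1)^J}{\delta D^2}.$$

Set

$$\lambda=\frac{\delta}{6mA}\min\left\{CD,\frac{LD^2}{(P+1)^J}\right\}.$$

By these bounds and Lemma 1 (1), all such functions satisfy Assumption 1 (2) with $\theta_t=0$.

**Step 2: A simulated run.** We define the answers recursively over cost histories. Fix $(c_1,\dots,c_{t-1})$. The answers already defined determine $x_t$. Run $M$ copies of the algorithm, one for each possible $c_t$, through their stages in parallel.

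At each query $q$, immediately return the gradient

$$\frac{\lambda\Gamma'(\bar q)}{n\sigma}\mathbf 1.\tag{10}$$

When all copies finish a stage, present the at most $P$ numbers $H(\bar q,\bar q)$ as a batch to Lemma 2. Using the announced values of $\psi$, return the function values

$$\lambda\big[F(\bar q,\bar q)+\psi(H(\bar q,\bar q))\big].\tag{11}$$

After $J$ stages we obtain an admissible function $\psi^{(t)}$. Let $V_t$ be the span of $\mathbf 1$, $x_t$, and all queries made by all copies in this round. Then $\dim V_t\le d$. Both $\psi^{(t)}$ and $V_t$ depend only on $c_1,\dots,c_{t-1}$.

**Step 3: Utilities that realize the run.** Draw $Y$ as in Lemma 3, independently of the costs. Let $w_t$ be a point of $W(V_t)$ nearest to $Y$ in the $\ell_1$ norm. Since $\mathbf 1\in V_t$, we have $\langle\mathbf 1,w_t\rangle=k$. Set $U_t=U^{\psi^{(t)},w_t}$.

For $q\in V_t\cap\mathcal Q$ we have $\langle w_t,q\rangle=\langle\mathbf 1,q\rangle/m$. Thus both arguments in Formula (7) equal $\bar q$, and $U_t(q)$ is given by Formula (11). If $q$ is a query, Lemma 1 (3) also gives

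$$\nabla U_t(q)=\lambda\Gamma'(\bar q)\left[\frac1m\cdot\frac{w_t}{k\sigma}+\frac{m-1}m\cdot\frac{\mathbf 1-w_t}{(n-k)\sigma}\right],$$

which equals Formula (10). By induction over the queries, the true run coincides with the simulated run for every $Y$ and every cost sequence.

**Step 4: The regret.** Since $x_t\in V_t$ and $\bar x_t\le1/m$, Lemma 1 and Formula (4) give

$$U_t(x_t)\le\lambda\big(F(1/m,1/m)+\varepsilon\big)\le\lambda\big(1-\mathrm e^{-\mu^2}+\varepsilon\big).$$

The point $\sigma Y$ lies in $\mathcal X$. Since $\Phi^\psi(a,b)\ge F(a,0)=\eta a$,

$$U_t(\sigma Y)\ge\lambda\eta\frac{\langle w_t,Y\rangle}k\ge\lambda\eta\left(1-\frac{\|w_t-Y\|_1}k\right).$$

The subspace $V_t$ is independent of $Y$. By Lemma 3 and the choice of $k$, we get $\mathbb E\|w_t-Y\|_1\le\varepsilon k$. Hence $\mathbb E\,U_t(\sigma Y)\ge\lambda\eta^2$, and Formula (3) yields

$$\mathbb E\sum_{t=1}^T\big(rU_t(\sigma Y)-U_t(x_t)\big)\ge\varepsilon\lambda T.$$

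Fix a value of $Y$ for which this holds in expectation over the costs alone. Then $U_t$ depends only on $c_1,\dots,c_{t-1}$, and Formula (9) holds with $\gamma=\varepsilon\delta/(6mA)$. □

**Remark 1** The construction uses $x_t$ only when it forms $V_t$. For $M=1$, the proof therefore remains valid if the algorithm chooses $x_t$ after querying $U_t$. With $T=1$, Formula (9) is then a lower bound on the additive error of deterministic offline maximization.

We now turn to the matching upper bounds.

**Lemma 4** Under Assumption 1, Algorithm 1 with any of the three rules satisfies

$$\mathbb E\max_{y\in\tilde{\mathcal X}}\sum_{t=1}^T\langle g_t,y-x_t\rangle\le2CD\sqrt T,\qquad\mathbb E[\mathcal C_T]\le4CD(1+\sqrt{\ln T})\sqrt T.$$

**Proof** Independence gives $\mathbb E\|\tilde c_t-c\|\le C/\sqrt t$. Apply (F3) with $b=2C/t$ and take a union bound. With probability at least $1-1/T$, we have $\|\tilde c_t-c\|\le e_t$ for all $t$.

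On this event, $\tilde{\mathcal X}\subseteq\mathcal X_t$ for all $t$. For $y\in\tilde{\mathcal X}$, nonexpansiveness of the projection gives

$$2\alpha\langle g_t,y-x_t\rangle\le\|x_t-y\|^2-\|x_{t+1}-y\|^2+\alpha^2C^2.$$

Summing over $t$ bounds the maximum by $CD\sqrt T$. Off this event it is at most $CDT$. This proves the first claim.

For the second claim, use $x_1=0$ and $\langle c,x_{t+1}\rangle-B/T\le De_t+D\|\tilde c_t-c\|$. Take expectations and sum over $t$. □

**Theorem 2** Let $0<\rho\le1$. Under Assumption 1, Algorithm 1 satisfies the violation bound of Lemma 4 and the following regret bounds.

(1) With Rule A, $\mathbb E[\mathcal R_T^{r^*}]\le2CD\sqrt T+2LD^2T(K+1)^{-J}$.

(2) With Rule B, $\mathbb E[\mathcal R_T^{r^*}]\le3CD\sqrt T+\dfrac{2LD^2}K\left(\dfrac TM+2\sqrt T\right)$.

(3) With Rule C and $r_K=1-(1+\rho^2/K)^{-K}$, we have $\mathbb E[\mathcal R_T^{r_K}]\le2CD\sqrt T$, even if $L=\infty$.

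**Proof** (1) Initially $\hat\Lambda(1)=\hat\Lambda(0)$, so by telescoping a suitable piece exists at every stage. The final piece has length $K^{-1}(K+1)^{1-J}\le2(K+1)^{-J}$.

We have $\Lambda(1)=-\phi(1)/r^*\le\Lambda(0)$, so $\hat\Lambda\le\Lambda$. Since $z^+>0$, it follows that $\Lambda(z^+)\le\Lambda(z^-)$. The mean value theorem gives $\xi\in[z^-,z^+]$ with $\Lambda'(\xi)\le0$, that is, $\rho\phi(\xi)+\phi'(\xi)\le\rho\phi(1)/r^*$. By Formula (2) and smoothness,

$$r^*U_t(y)-U_t(x_t)\le\frac{r^*}\rho\langle\nabla U_t(\xi x_t),y-x_t\rangle\le\frac{r^*}\rho\left(\langle g_t,y-x_t\rangle+\frac{2LD^2}{(K+1)^J}\right).$$

Now sum over $t$, and use Lemma 4 and $r^*\le\rho$.

(2) Put

$$\bar g_t=\int_0^1h_t(u)\,\mathrm du=\frac\rho{r^*}\int_0^1\mathrm e^{\rho(z-1)}\nabla U_t(zx_t)\,\mathrm dz.$$

We have $\int_0^1\mathrm e^{\rho(z-1)}(\rho\phi+\phi')\,\mathrm dz=\phi(1)-\mathrm e^{-\rho}\phi(0)\le\phi(1)$. Integrating Formula (2) therefore gives the boosting inequality of Ref. [5]:

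$$r^*U_t(y)-U_t(x_t)\le\frac{r^*}\rho\langle\bar g_t,y-x_t\rangle.\tag{12}$$

For the analysis only, take independent uniform variables $s_t\in[0,1]$ and order the pairs $(c_t,s_t)$ lexicographically. Let $u_t^*$ be the conditional probability, given $(c_t,s_t)$, that an independent copy of this pair precedes it. Ties have probability zero, so symmetry gives $\mathbb E(u_t^*)^j=1/(j+1)$ for every $j\ge1$. Hence $u_t^*$ is uniform on $[0,1]$. It is also independent of the past.

For $t\ge2$, given $(c_t,s_t)$, the number $u_t$ is an average of $t-1$ independent indicators whose mean is within $1/M$ of $u_t^*$. Consequently, for all $t\ge1$,

$$\mathbb E|u_t-u_t^*|\le\frac1M+\frac1{\sqrt t}.$$

Since $0\le\zeta'\le2$, the map $h_t$ is $(2LD/K)$-Lipschitz. Thus

$$\mathbb E\sum_{t=1}^TD\|h_t(u_t^*)-g_t\|\le\frac{2LD^2}K\left(\frac TM+2\sqrt T\right).\tag{13}$$

Both $U_t$ and $x_t$ are determined by earlier costs. Hence $\Delta_t=\bar g_t-h_t(u_t^*)$ are martingale differences, with $\mathbb E\|\Delta_t\|^2\le C^2$ and $\mathbb E\langle\Delta_t,x_t\rangle=0$. Therefore

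$$\mathbb E\max_{y\in\mathcal X}\sum_{t=1}^T\langle\Delta_t,y-x_t\rangle\le D\,\mathbb E\Big\|\sum_{t=1}^T\Delta_t\Big\|\le CD\sqrt T.\tag{14}$$

Substitute $\bar g_t=g_t+(h_t(u_t^*)-g_t)+\Delta_t$ in Formula (12). The claim follows from Lemma 4 and Formulas (13) and (14).

(3) Weak DR-submodularity of $f_t$, together with concavity and monotonicity of $\theta_t$, gives $\phi'(z)\ge\rho\phi'(z')$ for $z\le z'$. Put $d_i=U_t(y)-\phi(i/K)$. Integrating over $[(i-1)/K,i/K]$ yields $\phi'(i/K)\le(K/\rho)(d_{i-1}-d_i)$. By Formula (2),

$$\frac\rho K\left\langle\nabla U_t\left(\frac iKx_t\right),y-x_t\right\rangle\ge\left(1+\frac{\rho^2}K\right)d_i-d_{i-1}.$$

Multiply by $(1+\rho^2/K)^{i-1-K}$ and sum over $i$. The right side telescopes, so

$$\langle g_t,y-x_t\rangle\ge d_K-(1-r_K)d_0\ge r_KU_t(y)-U_t(x_t).$$

Lemma 4 completes the proof. □

**Theorem 3** Let $0<\rho<1$. Let $\mathcal V$ be the infimum over $(K,J)$-algorithms of the supremum of $\mathbb E[\mathcal R_T^r]$ over instances of Assumption 1 in all dimensions.

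(1) Let $1-\mathrm e^{-\rho^2}<r\le1-\mathrm e^{-\rho}$. If $M=1$, or if $J=1$ and $M\le\sqrt T$, then $\mathcal V$ has the order given in Formula (1).

(2) Let $0<r<1-\mathrm e^{-\rho^2}$. There is $K_0(\rho,r)$ such that $\mathcal V=\Theta(CD\sqrt T)$ for all $K\ge K_0$, all $J$ and $M$, and all $L\in(0,\infty]$.

The implied constants depend only on $\rho$ and $r$. The upper bounds are attained with the violation bound of Lemma 4.

**Proof** We first include the standard argument that $\mathcal V\ge rCD\sqrt T/4$. Take $n=T+\lceil4T/r^2\rceil$, $\mathcal Q=[0,D/2]^n$, and $\mathcal X=\{x\succeq0:\|x\|\le D/2\}$. Choose the costs and the budget as in Theorem 1.

Let $i_t$ be a coordinate, not used in an earlier round, at which $x_t$ is smallest. Set $U_t(x)=Cx_{i_t}$. This depends only on earlier costs, because the algorithm is deterministic. The algorithm earns at most $CDT/(2\sqrt{n-T})\le rCD\sqrt T/4$. The point with entry $D/(2\sqrt T)$ on each used coordinate and zero elsewhere earns $CD\sqrt T/2$. This gives the bound.

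Together with Theorem 1, this proves both lower bounds. The upper bound in part (1) follows from Theorem 2 (1) and (2) and from $\mathcal R_T^r\le CDT$. For $J=1$ we use $\sqrt T\le T/M$. The upper bound in part (2) follows from Theorem 2 (3), because $r_K\to1-\mathrm e^{-\rho^2}$. □

For example, fix $C,D,L<\infty$ and $\rho<1$, and take $r=1-\mathrm e^{-\rho}$ and $M=1$. Deterministic gradient methods can achieve regret $O(\sqrt T)$ exactly when $K=\Omega(\sqrt T)$. They can achieve the rate $O(T^{3/4})$ of Ref. [1] exactly when $K=\Omega(T^{1/4})$. With $J$ fully adaptive value-and-gradient queries, regret $O(\sqrt T)$ is possible exactly when $J\ge\frac12\log_2T-O(1)$. If instead the cost distribution has no atoms, Rule B achieves it with one gradient per round.

## 6 Conclusion

For $0<\rho<1$, the discretization term in the regret bound of Ref. [1] is inherent to deterministic gradient methods with dimension-free guarantees. It is forced at every ratio above $1-\mathrm e^{-\rho^2}$, and constantly many queries remove it at every smaller ratio. Function values reduce it exponentially in the number of stages. In one stage, randomness in the costs multiplies the effective number of queries.

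Theorem 1 does not cover $\rho=1$ or the boundary ratio $r=1-\mathrm e^{-\rho^2}$. Our bounds need not match when both $M$ and $J$ exceed one. For $M\ge2$, the lower bound uses utilities that depend on earlier costs, and we do not determine the rate for utilities fixed in advance.
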